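# Stochastic Sampling without Dissipativity: Exponential Lower Bounds and Sharp Dimension Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** For data with $L$-Lipschitz scores, the usual diffusion samplers have two kinds of guarantees. Per-coordinate Wasserstein bounds are dimension-free but exponential in $L$. Total variation bounds are polynomial in $L$ but grow with the dimension $d$. We prove that one of these prices has to be paid. Every fixed explicit one-step solver, of any order and with any amount of injected noise, needs $\min\{e^{cL},d^c\}$ steps in the worst case to reach per-coordinate accuracy of order $L^{-1/2}$, even with exact scores and exact initialization. For fixed $L$ and fixed per-coordinate accuracy, we then determine the cost of concrete solvers up to logarithms. It is $d^{1/2}$ for Euler–Maruyama, $d^{1/2}$ for Chang's method, and $d^{1/4}$ for Rößler's SRA1, although the last two have the same strong order $1.5$. What separates them is whether each stage carries the amount of noise that belongs to its time. The upper bounds include initialization and score-matching errors. They require neither dissipativity nor higher derivatives of the network.

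## 1 Introduction

A common argument for sampling diffusion models with a stochastic differential equation (SDE) is that the injected noise removes errors made in earlier steps [1]. Pfarr, Timofte and Werner [2] made this precise for dissipative drifts. They showed that a scheme of strong order $\gamma$ has Wasserstein error $\mathcal O(h^\gamma)$, with a constant that is polynomial in the horizon and the Lipschitz constants. Without dissipativity, their constant is exponential.

Their experiments raise two questions. First, no exponential growth appears for a multimodal target, so the factor might be an artifact of Gronwall's inequality. Second, SRA1 clearly outperforms Chang's method on ImageNet, so strong order might not be what determines the cost. We answer both questions in the worst case over data with Lipschitz scores.

### 1.1 Background

We use the Ornstein–Uhlenbeck forward process $\mathrm dx_\tau=-x_\tau\,\mathrm d\tau+\sqrt2\,\mathrm dW_\tau$ on $\mathbb R^d$. Its marginals are $p_\tau$, and its score is $s(\tau,x)=\nabla\log p_\tau(x)$. The reverse-time SDE is
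$$
\mathrm dY_t=\mu(T-t,Y_t)\,\mathrm dt+\sqrt2\,\mathrm dW_t,\qquad \mu(\tau,x)=x+2s(\tau,x).\tag{1}
$$
If $Y_0\sim p_T$, then $Y_T\sim p_0$. We call the start from $p_T$ the *exact initialization*, and the start from $\mathcal N(0,(1-e^{-2T})I_d)$ the *Gaussian initialization*. With the exact score and the exact initialization, discretization is the only source of error.

### 1.2 Related Works

**Upper bounds.** Wasserstein analyses either pay an exponential factor or assume a form of log-concavity [2, 3, 4]. Girsanov-based analyses avoid both and pay a power of $d$ [5, 6]. Under Lipschitz assumptions, the exponent $1/2$ is known for DDPM [7] and for high-accuracy samplers [8, 9], and $1/3$ is known for a randomized midpoint method [10]. Our upper bound for Euler–Maruyama is an analogue of [7]. Li and Cai [11] give a second-order stochastic sampler with dimension dependence $d^{5/4}$ under minimal assumptions.

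**Lower bounds.** The query lower bounds of [12, 13, 14] apply to arbitrary algorithms, but exploit the error allowed in the score. The works [15, 16] study the amplification of score errors. With exact scores, Gaussian examples give lower bounds in relative entropy [7], but their per-coordinate Wasserstein error tends to zero uniformly in $d$. Chen, Chewi, Lu and Zhang [17] find sharp dimension exponents for Langevin midpoint methods on strongly log-concave targets, at absolute Wasserstein accuracy. Our lower bounds concern errors proportional to $\sqrt d$.

**Techniques.** The upper bound builds on four existing ideas:

- the martingale identities of stochastic localization [6];
- strong log-concavity of short reverse transitions [9], and dimension-free derivative bounds for such conditional laws (cf. [18]);
- the reduced effect of centered errors after Gaussian smoothing [17];
- the conversion of Wasserstein errors into divergences by shifting the noise [19].

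The distribution of the norm also serves as a test statistic in [17]. A loss of diversity caused by the initialization was observed empirically in [20].

### 1.3 Our Contribution

Theorem 2.1 shows that the exponential factor is present in the law of the output, for every fixed one-step solver. Theorem 2.2 shows that a Gaussian vector with random scale already forces a number of steps polynomial in $d$. Theorem 2.3 gives upper bounds with polynomial constants. Together, the last two results split the order-$1.5$ family of [2] into two classes with different dimension exponents (Corollary 3.1).

### 1.4 Notation and Problem Setup

We measure the per-coordinate error by
$$
\overline{\mathcal W}(\nu,\nu')=\inf_{X\sim\nu,\;X'\sim\nu'}\mathbb E\min\{1,|X-X'|/\sqrt d\}.
$$
Since $\overline{\mathcal W}\le\mathcal W_2/\sqrt d$, our lower bounds apply to $\mathcal W_2$. For laws on $[-1,1]^d$ we also have $\mathcal W_2^2/d\le4\overline{\mathcal W}$. We set $h=T/K$ and $t_k=kh$, and write $\|\cdot\|_{\rm HS}$ for the Euclidean norm of a tensor.

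**Definition 1.1.** A *fixed scheme* consists of a horizon $T$, a number $q$ of stages, and a recursion
$$
H_i=(1+hU_i)\,y_k+h\sum_{j<i}A_{ij}\,s(\tau_j,H_j)+\sqrt h\,\xi_i\quad(i\le q+1),\qquad y_{k+1}=H_{q+1}.
$$
The $\xi_i$ are centered, jointly Gaussian and drawn afresh in each step, with $\operatorname{Cov}(\xi_i,\xi_j)=\Sigma_{ij}I_d$. The scalars $U_i,A_{ij},\Sigma_{ij}$ and $\tau_j\ge0$ are bounded functions of $(t_k,h)$ that are real analytic near $[0,T)\times\{0\}$. Moreover, $\tau_j(t,0)=\tau(t)$ for a strictly decreasing function with $\tau(0)=T$.

This covers explicit Runge–Kutta methods for the SDE and for the probability flow ODE, exponential integrators, predictor–corrector methods with a fixed number of Langevin steps of size $\mathcal O(h)$, and analytic changes of schedule.

**Definition 1.2.** An *SRA-type scheme* [21] for (1) is
$$
H_i=y_k+h\sum_{j<i}A_{ij}\mu^{(j)}+\sqrt2\,b_i\frac{\Delta Z}{h},\qquad
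y_{k+1}=y_k+h\sum_{i=1}^q\alpha_i\mu^{(i)}+\sqrt2\,\Delta W.
$$
Here $\mu^{(i)}=\mu(T-t_k-c_ih,H_i)$, $\Delta W=W_{t_{k+1}}-W_{t_k}$ and $\Delta Z=\int_{t_k}^{t_{k+1}}(W_t-W_{t_k})\,\mathrm dt$. We require $c_i=\sum_jA_{ij}\in[0,1]$, $\alpha_i\ge0$ and $\sum_i\alpha_i=1$. The conditions for strong order $1.5$ are
$$
\sum_i\alpha_ic_i=\tfrac12,\qquad\sum_i\alpha_ib_i=1,\qquad\sum_i\alpha_ib_i^2=\tfrac32.\tag{OC}
$$
We call the scheme *calibrated* if $b_i^2=3c_i$ whenever $\alpha_i>0$.

Calibration says that $b_i\Delta Z/h$ has the law of $W_{c_ih}$. The conditions (OC) match these variances only on average over the stages. We will use the representation
$$
\Delta Z=h^{3/2}\xi/\sqrt3,\qquad\sqrt2\,\Delta W=\sqrt{3h/2}\,\xi+\sqrt{h/2}\,\xi',\tag{2}
$$
where $\xi,\xi'$ are independent standard Gaussian vectors.

**Definition 1.3.** Apply an SRA-type scheme to $p_0=\mathcal N(0,I_d)$. Let $v_\infty$ and $v_{\infty,i}$ be the stationary variances of one coordinate of $y_k$ and of $H_i$. The scheme has a *defect of order $r$* if $v_\infty=1+\mathcal O(h^r)$ and, for some $i$ with $\alpha_i>0$,
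$$v_{\infty,i}=1+\kappa h^r+\mathcal O(h^{r+1}),\qquad\kappa\ne0 .$$

## 2 Assumptions and Main Result

### 2.1 Assumptions and Merit Discussion

**Assumption 1** (data). The density $p_0$ is positive and $C^2$, $\mathbb E|x_0|^2\le4d$, and $s(\tau,\cdot)$ is $L$-Lipschitz for all $\tau\ge0$, where $L\ge1$. We denote this class by $\mathcal P(d,L)$.

**Assumption 2** (network). For all $\tau\le T$, the map $s_\theta(\tau,\cdot)$ is $L$-Lipschitz and $\mathbb E|(s-s_\theta)(\tau,x_\tau)|^2\le\varepsilon^2$.

**On Assumption 1.** The bound is global in space and time. Our lower bounds therefore also hold under the weaker high-probability Lipschitz conditions used in the literature.

**On Assumption 2.** This is the training-aligned assumption of [2, 3]. It is used only in the upper bound. All lower bounds use the exact score.

### 2.2 Main Result

The three theorems are proved in Appendices A, B and C.

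**Theorem 2.1** (Exponential cost). *For every fixed scheme there are $c,K_0,L_0>0$ with the following property. For all $L\ge L_0$ and $d\ge e^L$, there is $p_0\in\mathcal P(d,L)$ such that, with exact score and exact initialization,*
$$
\overline{\mathcal W}(\mathcal L(y_K),p_0)\ge\frac c{\sqrt L}\qquad\text{for all }K_0\le K\le e^{cL}.
$$

Replacing $L$ by $\min\{L,\log d\}$ gives the threshold $\min\{e^{cL},d^c\}$. In particular, no fixed scheme satisfies $\mathcal W_2\le\operatorname{Poly}(L)\sqrt d\,h^\gamma$ for any $\gamma>0$. The exponential has the right form: iterating Lemma C.3(a) gives $\mathcal W_2\le e^{CLT}\sqrt{dh}$ for SRA-type schemes when $T\ge1$.

**Theorem 2.2** (Dimension lower bound). *Let $p_0$ be the law of $\sigma Z$, where $\sigma^2$ is uniform on $[\frac12,\frac32]$ and $Z\sim\mathcal N(0,I_d)$ is independent of $\sigma$. For $d\ge5$ we have $p_0\in\mathcal P(d,6)$. For every SRA-type scheme with a defect of order $r\in\{1,2\}$, there are $c,C,h_0>0$ such that, with the exact score and $h\le h_0$,*
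$$
\overline{\mathcal W}(\mathcal L(y_K),p_0)\ge c
$$
*in each of the following cases:*

*(a) the initialization is exact and $h^r\ge C(e^{-2T}+d^{-1/2})$;*

*(b) the initialization is Gaussian, $T$ is arbitrary, and $K\le c\,d^{1/(2r)}$.*

Part (a) shows that a dimension-free bound must also grow exponentially in $T$, already for $L=6$.

**Theorem 2.3** (Upper bound). *Impose Assumptions 1 and 2. Run an SRA-type scheme with the network $s_\theta$, Gaussian initialization, $T\ge1$ and $h\le\frac12$. Let $r=2$ if the scheme is calibrated and satisfies (OC), and $r=1$ otherwise. Then*
$$
\overline{\mathcal W}(\mathcal L(y_K),p_0)\le2\sqrt d\,e^{-T}+CL^CT\Big(\varepsilon+\sqrt d\,h^r\log\tfrac1h+\sqrt h\Big),
$$
*where $C$ depends only on the tableau.*

**Remark 2.4** (Scope). The lower bounds concern the schemes of Section 1.4. They make no claim about multistep methods, adaptive algorithms, or methods whose order grows with $d$ or $L$.

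## 3 Explicit Schemes

For $p_0=\mathcal N(0,I_d)$ the drift is $\mu(\tau,y)=-y$, so defects can be computed directly.

### 3.1 Euler–Maruyama

Here $q=1$, $H_1=y_k$ and $v_\infty=(1-h/2)^{-1}$. The defect has order $1$.

### 3.2 The explicit SRA family

Under (OC), one step reads
$$
y_{k+1}=\big(1-h+\tfrac{h^2}2+\mathcal O(h^3)\big)y_k+\sqrt2\big(\Delta W-(1+\mathcal O(h))\Delta Z\big).
$$
Hence $v_\infty=1+\mathcal O(h^2)$ and
$$
v_{\infty,i}=1+2h\,(b_i^2/3-c_i)+\mathcal O(h^2).
$$
Every uncalibrated member therefore has a defect of order $1$. One example is Chang's method as used in [2], with $\alpha=(0,\frac13,\frac23)$, $c=(0,\frac12,\frac12)$ and $b=(0,0,\frac32)$.

SRA1 has $\alpha=(\frac13,\frac23)$, $c=(0,\frac34)$ and $b=(0,\frac32)$, so it is calibrated. Its first stage gives a defect of order $2$:
$$
v_{\infty,1}=v_\infty=\frac{1-h+h^2/3}{1-h+h^2/2-h^3/8}=1-\frac{h^2}6+\mathcal O(h^3).
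$$

**Corollary 3.1** (Iteration complexity). *Fix a scheme, $L\ge6$ and a sufficiently small $\zeta>0$. Use the exact score and Gaussian initialization. Let $K^*(d)$ be the least $K$ for which some $T\le Kh_0$ gives $\overline{\mathcal W}\le\zeta$ on all of $\mathcal P(d,L)$. Then, with tildes hiding powers of $\log d$:*

| Scheme | Strong order | $K^*(d)$ |
|---|---|---|
| Euler–Maruyama | $1$ | $\tilde\Theta(d^{1/2})$ |
| (OC), uncalibrated (e.g. Chang) | $1.5$ | $\tilde\Theta(d^{1/2})$ |
| (OC), calibrated | $1.5$ | $\tilde{\mathcal O}(d^{1/4})$ |
| SRA1 | $1.5$ | $\tilde\Theta(d^{1/4})$ |

*Proof.* Combine Theorem 2.2(b) with Theorem 2.3 for $T=\log(4\sqrt d/\zeta)$. ∎

This separation offers a possible explanation for the gap between SRA1 and Chang's method observed in [2]. We have not tested it experimentally.

## A Proof of Theorem 2.1

### A.1 Proof Idea

The data consist of a fine periodic pattern with latent amplitude $u$, and of Gaussian blocks that we call *probes*. At time $T$ the pattern is exponentially faint, and the exact dynamics amplifies it. Each probe has a latent variance in an exponentially short interval, whose endpoints are compatible only with $u=0$.

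A fixed scheme makes a polynomially small error in the variance of some probe. The exact score attributes this error to an extreme latent variance, infers $u\approx0$, and stops amplifying the pattern. The main difficulty is to keep the score globally Lipschitz. We achieve this by making the posterior of the latent variables log-concave for every observation.

Constants in this appendix depend only on the scheme. We use the Brascamp–Lieb inequality [22]: for a density proportional to $e^{-U}$ on a convex set, with $D^2U\succ0$,
$$\operatorname{Var}\phi\le\mathbb E\langle(D^2U)^{-1}\nabla\phi,\nabla\phi\rangle.$$

### A.2 Technical Lemmas

Let $V_\tau(z)=1+(z-1)e^{-2\tau}$. This is the variance at time $\tau$ of the data $\mathcal N(0,z)$.

**Lemma A.1** (No stage is exact). *For every stage $i\le q$ there are $z_i\in[1,2]$, an integer $r_i\ge0$ and an analytic function $e_i\not\equiv0$ on $[0,T)$ such that, for the data $\mathcal N(0,z_i)$, in step $k$,*
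$$
\operatorname{Var}H_i-V_{\tau_i}(z_i)=h^{r_i}e_i(t_k)+\mathcal O(h^{r_i+1}),
$$
*locally uniformly in $t_k\in[0,T)$.*

*Proof.* For data $\mathcal N(0,z)$ the score is $-y/V_\tau(z)$. With $v_k=\operatorname{Var}y_k$, we get
$$
\operatorname{Var}H_i=P_iv_k+hQ_i,\qquad v_{k+1}=Pv_k+hQ.
$$
The coefficients are rational in $z$. They are nonnegative at every real $z$ where all $V_{\tau_j}(z)\neq0$, because $P,P_i$ are squares and $Q,Q_i$ are variances. Wherever $V_{\tau(t)}(z)\ne0$, they are analytic in $(t,h)$ near $h=0$, and $P,P_i=1+\mathcal O(h)$.

By the global error expansion for one-step methods [23, Theorem II.8.1], $v_k$ has an asymptotic expansion $\sum_jh^jv^{(j)}(t_k)$ to every order. The $v^{(j)}$ solve linear ODEs with analytic coefficients, so they are analytic. It remains to exclude that, for some $i$, the stage error vanishes to every order for all $z\in[1,2]$.

Suppose that it does, and set $w(t,h,z)=(V_{\tau_i}(z)-hQ_i)/P_i$. Then $v_k-w(t_k,h,z)$ vanishes to every order. Thus
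$$
w(t+h,h,z)=P\,w(t,h,z)+hQ\tag{3}
$$
holds to every order at the grid points. These become dense as $h\to0$. By analyticity, (3) is an identity for $t\le T/2$ and small $h$. Both sides are rational in $z$, so the identity extends to real $z$ away from poles.

Choose a nondegenerate compact interval of $z$ on which $V_{\tau(0)}(z)>0>V_{\tau(T/2)}(z)$. For large even $K$, we have $w(0,h,z)>0>w(T/2,h,z)$ on this interval. Pick $z$ in it that avoids the finitely many zeros of the denominators on the grid. Since $P,Q\ge0$, iterating (3) gives $w(T/2,h,z)\ge0$, a contradiction. ∎

**Lemma A.2** (Pattern). *There are trigonometric polynomials $F,G$ on $\mathbb R^{100}$ with*
$$\Delta F=-2F,\qquad\Delta G=-4G,\qquad F(0)>0,\qquad F^2-G>0\ \text{ everywhere}.$$

*Proof.* Let $E_j$ and $S_j$ be the elementary symmetric polynomials and the power sums of $\cos x_1,\dots,\cos x_{100}$. Set $F=E_2$ and
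$$
G_0=24E_4+\sum_l\cos2x_l=24E_4+2S_2-100.
$$
These have the required eigenvalues. On $\{F=0\}$ we have $S_1^2=S_2$. Newton's identity and $|S_3|\le S_2$ give, on this set,
$$
24E_4=S_1^4-6S_1^2S_2+3S_2^2+8S_1S_3-6S_4\le-2S_2^2+8S_2^{3/2}.
$$
The maximum of $-2S^2+8S^{3/2}+2S$ over $S\ge0$ is below $74$. Hence $G_0<0$ on $\{F=0\}$. By compactness of the torus, a small positive multiple $G$ of $G_0$ satisfies $F^2>G$ everywhere. ∎

Define
$$\Lambda(w,x)=\log\big(1+wF(x)+\tfrac12w^2G(x)\big).$$
Then $\partial_w^2\Lambda(0,\cdot)=G-F^2<0$. We can therefore fix $w_0\in(0,1)$ such that, for $|w|\le w_0$ and all $x$,
$$
|\Lambda|\le\log2,\quad\partial_w^2\Lambda\le-c,\quad|\nabla_x\Lambda|\le C|w|,\quad|\partial_w\nabla_x\Lambda|+\|D_x^2\Lambda\|\le C.\tag{4}
$$
We also require $w_0\sup|FG|\le\overline{F^2}$, where the bar denotes the average over the torus.

### A.3 The Data Distribution

Let $n=\lfloor d/(100+q)\rfloor$. Split the coordinates into pattern blocks $x_1,\dots,x_n\in\mathbb R^{100}$ and probes $x'_1,\dots,x'_q\in\mathbb R^n$. The remaining coordinates are independent standard Gaussians and play no role. For parameters $\omega\ge1$ and $0<\delta\le\frac14$, set
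$$
\omega_\tau=\omega e^{-\tau},\qquad a_\tau=w_0e^{-\omega^2(1-e^{-2\tau})},\qquad R(u)=2-|u|-u^2,
$$
$$
\Omega=\{(u,\varphi)\in[-1,1]\times\mathbb R^q:\ |\varphi_j|\le R(u)\text{ for all }j\}.
$$
Let $\gamma_v$ be the centered Gaussian density with covariance $vI$. We define $p_0$ as the case $\tau=0$ of
$$
p_\tau(x)\propto\int_\Omega\ \prod_{l=1}^n\gamma_1(x_l)\,e^{\Lambda(a_\tau u,\,\omega_\tau x_l)}\ \prod_{j=1}^q\gamma_{V_\tau(z_j+\delta^2\varphi_j)}(x_j')\ \mathrm du\,\mathrm d\varphi.\tag{5}
$$
Formula (5) then holds for all $\tau$. Indeed, by Lemma A.2, the Ornstein–Uhlenbeck semigroup maps $a_0F(\omega\,\cdot)$ to $a_\tau F(\omega_\tau\cdot)$, and $a_0^2G(\omega\,\cdot)$ to $a_\tau^2G(\omega_\tau\cdot)$.

**Lemma A.3.** *For $n\ge4$ we have $p_0\in\mathcal P(d,C_1\omega^2)$, with $C_1$ independent of $\delta$, $\omega$ and $d$.*

*Proof.* Given $u$, each pattern block has density at most $4\gamma_1$. The probe variances are at most $3$. This gives the moment bound.

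Let $J$ be the logarithm of the integrand in (5). Then
$$
Ds=\mathbb E[D_x^2J\mid x]+\operatorname{Cov}(\nabla_xJ\mid x),
$$
and the first term has norm at most $C\omega^2$.

For the second term, replace $\varphi_j$ by $\nu_j=V_\tau(z_j+\delta^2\varphi_j)^{-1/2}$. With $\beta=\delta^2e^{-2\tau}$, the constraints become
$$
(V_\tau(z_j)+\beta R(u))^{-1/2}\le\nu_j\le(V_\tau(z_j)-\beta R(u))^{-1/2}.
$$
The left side is convex in $u$. The right side has a concave kink at $0$. Elsewhere its second derivative is $\beta V^{-5/2}(\frac34\beta R'^2-V)<0$, where $V=V_\tau(z_j)-\beta R\ge\frac78$. So the domain is convex in $(u,\nu)$.

On this domain the posterior is proportional to
$$
e^{\lambda(u)}\prod_j\nu_j^{n-3}e^{-\nu_j^2|x'_j|^2/2},\qquad\lambda(u)=\sum_l\Lambda(a_\tau u,\omega_\tau x_l).
$$
The Hessian of its negative logarithm is diagonal and positive, with entries at least $cna_\tau^2$ and $|x_j'|^2$. Moreover,
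$$|\partial_u\nabla_xJ|^2\le Cna_\tau^2\omega^2,\qquad|\partial_{\nu_j}\nabla_xJ|^2=4\nu_j^2|x'_j|^2.$$
The Brascamp–Lieb inequality now bounds the covariance by $C\omega^2I$. ∎

Let $m_\tau(x)=\frac1n\sum_lF(\omega_\tau x_l)$. Let $\varrho(\tau,x)$ be the norm of the pattern part of $s(\tau,x)+x$, divided by $\sqrt n$.

**Lemma A.4** (A wrong probe stops the amplification). *For all $x$,*
$$\varrho\le C\omega\big(|m_\tau|+n^{-1/2}\big).$$
*Suppose in addition that $\delta$ is small, that $\tau$ lies in the bounded range used by the scheme, that $|m_\tau|\le\delta^4$, and that $\big||x_j'|^2/n-V_\tau(z_j)\big|\ge\delta/2$ for some $j$. Then*
$$\varrho\le C\omega/(n\delta^3).$$

*Proof.* By (4), $\varrho\le C\omega a_\tau\mathbb E[|u|\mid x]$. The posterior density of $u$ is proportional to
$$
e^{\lambda(u)}\prod_jZ_j(R(u)),\qquad Z_j(\rho)=\int_{-\rho}^\rho e^{\lambda_j(\varphi)}\,\mathrm d\varphi,
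$$
where $\lambda_j$ is the log-likelihood of probe $j$. Each $Z_j$ is increasing. Suppose that $Z_j'/Z_j\ge\Gamma\ge0$ for one $j$. Since $|R'|\ge1$, the logarithmic derivative of the posterior with respect to $|u|$, on either side of $0$, is at most
$$
na_\tau|m_\tau|-\Gamma-cna_\tau^2|u|.
$$
Thus $|u|$ is stochastically dominated by the law on $(0,\infty)$ with this logarithmic derivative. Taking $\Gamma=0$ gives $a_\tau\mathbb E[|u|\mid x]\le C(|m_\tau|+n^{-1/2})$, which is the first claim.

For the second claim, write $V=V_\tau(z_j+\delta^2\varphi)$. The derivative
$$
\lambda_j'(\varphi)=\frac{n\delta^2e^{-2\tau}}{2V^2}\Big(\frac{|x_j'|^2}n-V\Big)
$$
has constant sign on $[-2,2]$ and modulus at least $\Gamma:=cn\delta^3$. Integrating from the endpoint where $\lambda_j$ is largest gives $Z_j\le Z_j'/\Gamma$. For small $\delta$ we have $na_\tau|m_\tau|\le\Gamma/2$. Hence $\mathbb E[|u|\mid x]\le2/\Gamma$. ∎

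### A.4 Main Proof

Set $\omega^2=L/C_1$. We compare the sampler with a *reference run* that uses the same noise on Gaussian data, with variance $1$ in the pattern blocks and $z_j$ in probe $j$. All variances of the reference run lie in an interval $[c,C]$. Let $D$ denote the distance between the pattern parts of the two runs, divided by $\sqrt n$.

**Step 1: a good event.** Let $K\le d$. There is $c_2>0$, independent of $\delta$, such that the following hold for $\eta=e^{-c_2L}$, with probability tending to one as $L\to\infty$.

1. Initially, $D\le\eta$.
2. At all stages and at the output of the reference run, $|m_\tau|\le\eta$.
3. At all stages of the reference run, each $|x_j'|^2/n$ is within $\eta$ of its mean.

For item 1, note that given $u$, an initial pattern block has density $(1+\mathcal O(a_T))\gamma_1$. A maximal coupling of each block gives $\mathbb ED^2\le Ca_T$, and Markov's inequality applies. For item 2, a block $X\sim\mathcal N(0,vI)$ satisfies
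$$\mathbb EF(\omega_\tau X)=F(0)e^{-v\omega_\tau^2}\le Ce^{-cL}.$$
In items 2 and 3, each deviation from the mean exceeds $n^{-1/4}$ with probability at most $2e^{-c\sqrt n}$. A union bound applies since $K\le d$. As $d\ge e^L$, we may assume $n^{-1/4}\le\eta/2$.

We now fix $\delta=\eta^{1/10}$ and work on this event.

**Step 2: the probes.** Whatever the posterior is, the score on probe $j$ equals $-x_j'$ times the scalar $1/V_\tau(z_j)+\mathcal O(\delta^2)$. Couple the initial probes by scaling. By Gronwall's inequality, the probes of the two runs stay within $C\delta^2\sqrt n$ of each other. So $|x_j'|^2/n$ is always within $C\delta^2+\eta\le\delta/2$ of the reference variance.

Fix a small $\ell>0$, to be chosen below, and put $r=\max_ir_i$. The zeros of the functions $e_i$ are isolated. By Lemma A.1, for $K\ge K_0(\ell)$, all steps except a set of total length at most $\ell$ are *regular* in the following sense: at each stage $i$, the reference variance of probe $i$ differs from $V_{\tau_i}(z_i)$ by at least $K^{-r-1}$.

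For $K\le e^{cL}$ with $c$ small, we have $K^{-r-1}\ge\delta$. The probe condition of Lemma A.4 then holds at every stage of every regular step.

**Step 3: the pattern.** Put $\tilde D=D+\omega\eta$. At every stage, $|m_\tau|\le\eta+C\omega D\le C\omega\tilde D$. Lemma A.4 gives $\varrho\le CL\tilde D$ in all steps. In regular steps it gives $\varrho\le C\tilde D$, as long as $|m_\tau|\le\delta^4$.

Subtract the recursions of the two runs. Including its stages, each step increases $\tilde D$ by a factor at most $e^{CLh}$, and a regular step by a factor at most $e^{Ch}$. Choose $\ell$ with $C\ell\le c_2/2$. Then
$$
|m_\tau|\le C\omega\tilde D\le C\omega^2\eta\,e^{C\ell L}\le CL\eta^{1/2}\le\delta^4
$$
for large $L$. By induction over the stages, this bound holds throughout the run. In particular, $\mathbb E|m_0(y_K)|\to0$ as $L\to\infty$, uniformly in the admissible $K$ and $d$.

**Step 4: comparison with the data.** Under $p_0$, the density of $u$ is proportional to
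$$R(u)^q\exp\big(n\Lambda(w_0e^{-\omega^2}u,0)\big).$$
The second factor is increasing for large $\omega$, because $F(0)>0$. Hence $\mathbb P(u\ge\frac12)\ge c$.

As $\omega\to\infty$, Gaussian averages of trigonometric polynomials in $\omega x$ converge to their torus averages. For $u\ge\frac12$ this gives
$$
\mathbb E[m_0\mid u]=w_0u\,\overline{F^2}+\tfrac12w_0^2u^2\,\overline{FG}+o(1)\ge\tfrac14w_0\overline{F^2}-o(1).
$$
So $\mathbb E_{p_0}|m_0|\ge c$. Finally, $|m_0(x)-m_0(y)|\le C\omega\min\{1,|x-y|/\sqrt d\}$. It follows that $\overline{\mathcal W}(\mathcal L(y_K),p_0)\ge c/\omega$. ∎

## B Proof of Theorem 2.2

### B.1 Proof Idea

Write $\rho(y)=|y|^2/d$ and $a=e^{-2\tau}$. Under $p_\tau$, the quantity $\rho$ is spread over an interval of length about $a$. The exact dynamics expands this interval at rate $2$, and the scheme cannot expand it faster.

While $a\ll h^r$, the defective stage lies outside the interval and contributes no expansion. This loss is never recovered, so the output has an almost deterministic norm. Constants in this appendix depend only on the tableau.

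### B.2 Main Proof

**Step 1: the score.** We have $s(\tau,y)=-\psi(\rho(y))\,y$, where $\psi(\rho)$ is the mean of the posterior precision $\lambda$. Its density is proportional to $\lambda^{d/2-2}e^{-d\rho\lambda/2}$ on $\{|1/\lambda-1|\le a/2\}$.

As in Lemma A.3, the Brascamp–Lieb inequality in the variable $\sqrt\lambda$ gives $-2I\preceq Ds\preceq3\psi I\preceq6I$. Thus $p_0\in\mathcal P(d,6)$. Using the same inequality in the variable $\lambda$, we obtain
$$
|\psi-1|\le a,\qquad0\le-\psi'=\tfrac d2\operatorname{Var}\lambda\le1+C(a+1/d).\tag{6}
$$
Suppose that $|\rho-1|\ge\delta/2$ and $\delta\ge C(a+1/d)$. Then the logarithmic derivative of the posterior has constant sign and modulus at least $d\delta/8$. Comparison with an exponential law gives
$$
-\psi'(\rho)\le64/(d\delta^2).\tag{7}
$$

**Step 2: a scalar recursion.** Let $a_k=e^{-2(T-t_k)}$ and $\rho_k=\rho(y_k)$. Set $m_i=1-2\psi(\rho(H_i))=-1+\mathcal O(a_k)$, with $\psi$ taken at the time of stage $i$. By (2),
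$$
H_i=P_iy_k+\sqrt h\,Q_i\xi,\qquad y_{k+1}=Py_k+\sqrt h\,(Q\xi+\xi'/\sqrt2).
$$
The coefficients are polynomials in $hm_1,\dots,hm_q$. Each $P_i$ has constant term $1$, and $P=1+h\sum_i\alpha_im_i$ up to terms of higher degree. Therefore
$$
\rho(H_i)=P_i^2\rho_k+hQ_i^2+\mathcal O(\nu_k),\qquad
\rho_{k+1}=P^2\rho_k+h(Q^2+\tfrac12)+M_k+\mathcal O(h\nu_k),\tag{8}
$$
where $\mathbb E[M_k\mid y_k]=0$, $|M_k|\le C\nu_k$, and
$$
d\,\nu_k=\sqrt h\,\big(|\langle y_k,\xi\rangle|+|\langle y_k,\xi'\rangle|\big)+h\big(\big||\xi|^2-d\big|+\big||\xi'|^2-d\big|+|\langle\xi,\xi'\rangle|\big).
$$
Let $\bar\rho_k,\bar\rho_{k,i}$ solve the deterministic recursion obtained by deleting the terms with $M_k$ and $\nu_k$, started at $\bar\rho_0=\mathbb E\rho_0$. Its coefficients $\bar m_i,\bar P,\bar Q$ are computed from the $\bar\rho_{k,i}$.

Consider also the run on standard Gaussian data, started from $\mathcal N(0,I_d)$, and let $v_{k,i}$ be its stage variances. It has $m_i=-1$ and $|P|\le1$. The coefficients of the other two recursions differ from its coefficients by $\mathcal O(ha_k)$. The initial values differ by a factor $1+\mathcal O(a_0)$, and $\sum_{j\le k}ha_j\le Ca_k$. Gronwall's inequality gives
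$$
|\bar\rho_{k,i}-v_{k,i}|\le Ca_k,\qquad\|\rho(H_i)-v_{k,i}\|_{L^4}\le C(a_k+d^{-1/2}).\tag{9}
$$
The same bounds hold at the grid points. In particular, $\bar\rho_k=1+\mathcal O(a_k+h)$ and $\mathbb E\nu_k^2\le Ch/d$.

**Step 3: the expansion rate.** Put $\Delta_k=\rho_k-\bar\rho_k$. Let $\chi_i$ be the difference quotient of $-\psi$ between $\rho(H_i)$ and $\bar\rho_{k,i}$, so that $m_i-\bar m_i=2\chi_i(\rho(H_i)-\bar\rho_{k,i})$. Induction over the stages in (8) gives
$$\rho(H_i)-\bar\rho_{k,i}=\Delta_k+\mathcal O(h|\Delta_k|+\nu_k).$$
Using $P^2\rho_k-\bar P^2\bar\rho_k=P^2\Delta_k+(P^2-\bar P^2)\bar\rho_k$, we obtain
$$
\Delta_{k+1}=\Big(1-2h+4h\sum_i\alpha_i\chi_i+\mathcal O(ha_k+h^2)\Big)\Delta_k+M_k+\mathcal O(h\nu_k).
$$
Now square, and use $\mathbb E[\Delta_kM_k]=0$ and $2h|\Delta_k|\nu_k\le h^2\Delta_k^2+\nu_k^2$. This gives
$$
\mathbb E\Delta_{k+1}^2\le\mathbb E\Big[\Big(1-4h+8h\sum_i\alpha_i\chi_i+Ch(a_k+h)\Big)\Delta_k^2\Big]+\frac{Ch}d.\tag{10}
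$$

Let $X_k=\mathbb E\Delta_k^2/a_k^2$ and suppose that $a_k\ge\max\{d^{-1/2},h^3\}$. Since $\alpha_i\ge0$ and $a_{j+1}^2=e^{4h}a_j^2$, (6) and (10) give, for $j\ge k$,
$$X_{j+1}\le(1+Ch(a_j+h))X_j+Ch/(da_j^2).$$
The remaining time is at most $\frac32\log\frac1h$, so $\sum_{j\ge k}h(a_j+h)\le C$. Hence
$$
X_K\le C\big(X_k+1/(da_k^2)\big).\tag{11}
$$

**Step 4: the loss.** Let $i$ be the defective stage and $\delta=|\kappa|h^r/2$. Fix a large constant $M$, and then take $h_0$ small. Assume, for either initialization, that
$$
\delta\ge M^3(e^{-2T}+d^{-1/2}).\tag{12}
$$
Consider the steps with $\delta/M^2\le a_k\le\delta/M$. They cover a time interval of length at least $\frac13\log M$, and satisfy $t_k\ge\frac12\log M$ and $da_k^2\ge M^2$. By (9), $\|\Delta_k\|_{L^4}\le Ca_k$ there, so $X_k\le C$. Since $|v_{k,i}-v_{\infty,i}|\le Ch^re^{-t_k}$, we also have $|v_{k,i}-1|\ge\delta$.

By (9) and Markov's inequality, outside an event of probability $CM^{-4}$, both $\rho(H_i)$ and $\bar\rho_{k,i}$ lie on the same side of $1$ at distance at least $\delta/2$. In that case (7) gives $\chi_i\le\frac12$. By Cauchy–Schwarz, the exceptional event contributes at most $Ca_k^2M^{-2}$ to $\mathbb E[\chi_i\Delta_k^2]$. So (10) yields
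$$
X_{k+1}\le(1-3\alpha_ih)X_k+ChM^{-2}.
$$
At the end of the interval, $X_k\le CM^{-\alpha_i}$. By (11), $X_K\le CM^{-\alpha_i}$. This applies in case (a).

In case (b), if $T\ge1$, then $h\ge1/K$, and a small $c$ ensures $\delta\ge2M^4d^{-1/2}$. So either (12) holds, or $a_0\ge\delta/(2M^3)$ and hence
$$a_0\ge\max\{Md^{-1/2},h^3\}.$$
The last bound also holds if $T<1$, because $K\ge1$ forces $d$ to be large. Under this bound, the Gaussian initialization gives $X_0\le2/(da_0^2)$, and (11) gives $X_K\le CM^{-2}$.

**Step 5: conclusion.** Test with $\phi(y)=\min\{1,|\sqrt{\rho(y)}-\sqrt{\bar\rho_K}|\}$, which is $1$-Lipschitz for the cost defining $\overline{\mathcal W}$. Since $a_K=1$, we have $\mathbb E\phi(y_K)\le X_K^{1/4}$. On the other hand, $\sigma$ has a bounded density and $|Z|/\sqrt d\to1$, so $\mathbb E_{p_0}\phi$ is bounded below by an absolute constant. A large $M$ proves the claim. ∎

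## C Proof of Theorem 2.3

### C.1 Proof Idea

On a time window of length about $1/L$, Gronwall's inequality costs only a constant. We bound the $\mathcal W_1$ error of each window. The noise of the next window turns it into a total variation error, and such errors add up without amplification.

In this appendix, $\lesssim$ and $\mathcal O$ hide factors $CL^C$, and $\|\cdot\|_2$ is the $L^2$ norm. Set $\ell=1/(12L)$. We may assume $h\le1/(CL^C)$, since otherwise the theorem is trivial. All lemmas below concern the scheme with the exact score.

### C.2 Technical Lemmas

**Lemma C.1** (Regularity). *Let $\phi$ be $1$-Lipschitz, $0<t\le\min\{\tau,2\ell\}$, and $u(y)=\mathbb E[\phi(x_{\tau-t})\mid x_\tau=y]$. Then $\|D^ju\|_{\rm HS}\le2\,j!\,t^{(1-j)/2}$ for all $j\ge1$.*

*Proof.* The conditional law $\pi$ has a potential with Hessian at least $(e^{2t}-1)^{-1}-L\ge1/(4t)$. Its Poincaré constant is thus at most $4t$. It depends on $y$ through an exponential tilt with parameter $y/(2\sinh t)$.

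For a symmetric $j$-tensor $A$, set
$$
Q_A(x)=\Big\langle A,\ D_z^j\,\frac{e^{\langle z,x\rangle}}{\mathbb E_\pi e^{\langle z,\cdot\rangle}}\Big|_{z=0}\Big\rangle.
$$
For $j\ge1$ we have $\mathbb E_\pi Q_A=0$ and $\partial_lQ_A=jQ_{A[e_l,\cdot]}$. Iterating the Poincaré inequality gives $\|Q_A\|_2\le j!\,(4t)^{j/2}\|A\|_{\rm HS}$. The claim follows from
$$\langle A,D^ju\rangle=(2\sinh t)^{-j}\operatorname{Cov}_\pi(\phi,Q_A),\qquad\operatorname{Var}_\pi\phi\le4t.\qquad∎$$

Integration by parts gives $s(\tau,y)=e^\ell\,\mathbb E[s(\tau-\ell,x_{\tau-\ell})\mid x_\tau=y]$. Hence
$$
\|D^j\langle v,\mu(\tau,\cdot)\rangle\|_{\rm HS}\lesssim|v|\qquad(1\le j\le3,\ \tau\ge\ell).\tag{13}
$$

For a functional $X$ of the Brownian path on $[0,h]$, let $\mathsf DX$ be its Malliavin derivative and $\Pi_1X$ its projection onto the first Wiener chaos. Define
$$
\|X\|_*=|\mathbb EX|+\sqrt h\,\|\Pi_1X\|_2+h\|X\|_2.
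$$
Call $X$ *admissible* if $\|\mathsf DX\|_{\rm op}\lesssim\sqrt h$ and $\|\mathsf D^2\langle v,X\rangle\|_{\rm HS}\lesssim h|v|$ for all $v$. Differentiating their defining equations and using (13) shows that the exact solution, the stages and the update are admissible, when started from a fixed point and run at noise levels at least $\ell$.

**Lemma C.2** (Comparison). *If $X,X'$ are admissible and $\|D^ju\|_{\rm HS}\le U$ for $j=1,2,3$, then*
$$|\mathbb Eu(X)-\mathbb Eu(X')|\lesssim U\,\|X-X'\|_*.$$

*Proof.* The difference equals $\int_0^1\mathbb E\langle G_\lambda,X-X'\rangle\,\mathrm d\lambda$, where $G_\lambda=\nabla u(X'+\lambda(X-X'))$. By the chain rule,
$$
|G_\lambda|\le U,\qquad\|\mathsf DG_\lambda\|_{\rm HS}\lesssim U\sqrt h,\qquad\|\mathsf D^2G_\lambda\|_{\rm HS}\lesssim Uh.
$$
These bound the $L^2$ norms of the projections of $G_\lambda$ onto the chaoses of order $0$, $1$ and at least $2$, respectively. Conclude by orthogonality and Cauchy–Schwarz. ∎

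**Lemma C.3** (Local error). *Start one step of the scheme and the exact solution $Y$ from a point $y$ at noise level $\tau\ge h$. Denote the update by $y^+$, and put $N=\sqrt d+|y|+|s(\tau,y)|$.*

*(a) $\|H_i-Y_{c_ih}\|_2\lesssim N\sqrt h$ and $\|y^+-Y_h\|_2\lesssim Nh^{3/2}$.*

*(b) If $\tau-h\ge\ell$, then $\|y^+-Y_h\|_*\lesssim Nh^{r+1}$.*

*Proof.* Write $\mu_t=\mu(\tau-t,Y_t)$ and $B_t=D\mu(\tau-t,Y_t)$. The Fokker–Planck equation gives $\partial_\tau s=\Delta s+(Ds)\mu+s$. By Itô's formula,
$$
\mathrm d\mu_t=Y_t\,\mathrm dt+\sqrt2\,B_t\,\mathrm dW_t,\qquad\mathrm dB_t=(I-B_t^2)\,\mathrm dt+\sqrt2\,D^2\mu\,[\mathrm dW_t].\tag{14}
$$
Since $B_t$ is bounded, both $Y_t-y$ and $\mu_t-\mu_0$ have mean $\mathcal O(Nh)$ and $L^2$ norm $\mathcal O(N\sqrt h)$. Induction over the stages gives the same two bounds for $H_i-Y_{c_ih}$, together with $\|\mu^{(i)}-\mu_0\|_2\lesssim N\sqrt h$. Part (a) follows from
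$$
y^+-Y_h=h\sum_i\alpha_i(\mu^{(i)}-\mu_0)-\int_0^h(\mu_t-\mu_0)\,\mathrm dt.\tag{15}
$$

For (b), apply Lemma C.2 to $H_i$ and $Y_{c_ih}$, with $u=\langle v,\mu(\tau-c_ih,\cdot)\rangle$ and $|v|=1$. This gives $|\mathbb E\mu^{(i)}-\mu_0|\lesssim Nh$. The case $r=1$ follows from (15).

Now let $r=2$. By (14),
$$
\mu_t=\mu_0+ty+\sqrt2B_0W_t+R_t,\qquad R_t=\int_0^t(Y_{t'}-y)\,\mathrm dt'+\sqrt2\int_0^t(B_{t'}-B_0)\,\mathrm dW_{t'}.\tag{16}
$$
By (13) and (14), we have $\|\mathbb EB_t-B_0\|_{\rm HS}\lesssim\sqrt d\,h$ and $\mathbb E\|B_t-B_0\|_{\rm HS}^2\lesssim dh$. The projection $\Pi_1$ replaces the integrand of a stochastic integral by its mean. Therefore $\|R_t\|_*\lesssim Nh^2$.

Fix $i$ with $\alpha_i>0$. By calibration, the functions $t\mapsto b_i(h-t)/h$ and $\mathbf 1_{[0,c_ih]}$ have the same norm in $L^2[0,h]$. A reflection of this space produces a Brownian motion $W'$ with $W'_{c_ih}=b_i\Delta Z/h$. The reflection preserves $\|\cdot\|_*$ and admissibility. Let $Y'$ be the solution driven by $W'$, and $\mu'_t$ its drift. Then
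$$
H_i-Y'_{c_ih}=h\sum_jA_{ij}(\mu^{(j)}-\mu_0)-\int_0^{c_ih}(\mu'_t-\mu_0)\,\mathrm dt
$$
has mean $\mathcal O(Nh^2)$ and $L^2$ norm $\mathcal O(Nh^{3/2})$. By Lemma C.2 and Lipschitz continuity, so does $\mu^{(i)}-\mu'_{c_ih}$. Applying (16) to $Y'$, we find
$$
\big\|\mu^{(i)}-\mu_0-c_ihy-\sqrt2\,b_iB_0\Delta Z/h\big\|_*\lesssim Nh^2.
$$
Insert this and (16) into (15). The explicit terms cancel by (OC), and the rest is $\mathcal O(Nh^3)$. ∎

The next lemma transfers the training error to the points at which the network is evaluated.

**Lemma C.4** (Stage marginals). *Start a step from $y\sim p_\tau$, where $\tau-h\ge\ell$. Then $\mathcal W_2(\mathcal L(H_i),p_{\tau-c_ih})\lesssim\sqrt d\,h$. If $b_i^2=3c_i$, the bound improves to $\sqrt d\,h^2$.*

*Proof.* All remainders are measured in $L^2$. We have $\|N\|_2\lesssim\sqrt d$, since $\mathbb E|s|^2=-\mathbb E\operatorname{tr}Ds\le Ld$.

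Write $B=D\mu$. By (13) and the symmetry of $D^2s$, we have $|\Delta\mu|\lesssim\sqrt d$ and the first bound below. Itô's formula then gives the second, for any isotropic centered Gaussian $w$ of variance $\mathcal O(h)$:
$$
\|B(x)-B(x')\|_{\rm HS}\lesssim|x-x'|,\qquad\|\mu(x+w)-\mu(x)-B(x)w\|_2\lesssim\sqrt d\,h.\tag{17}
$$
Put $w_j=\sqrt2\,b_j\Delta Z/h$. Up to $\mathcal O(\sqrt d\,h)$, we have $H_j=y+w_j$ and $Y_{c_jh}=y+\sqrt2W_{c_jh}$. Comparison with $B_{c_jh}$ shows that $\|B(\tau-c_jh,y)-B_0\|_{\rm HS}\lesssim N\sqrt h$. So (16) and (17) give
$$\mu^{(j)}=\mu_0+B_0w_j+\mathcal O(\sqrt d\,h).$$
Consequently, up to $\mathcal O(\sqrt d\,h^2)$, both $H_i$ and $Y_{c_ih}$ have the form
$$
X=y+c_ih\,\mu(y)+w+B(y)G.
$$
Here $\mu$ and $B$ are taken at level $\tau$. The pair $(w,G)$ is Gaussian with i.i.d. coordinates, is independent of $y$, and has variances $\mathcal O(h)$ and $\mathcal O(h^3)$.

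We claim that $X$ is within $\mathcal O(\sqrt d\,h^2)$ in $\mathcal W_2$ of $z+c_ih\mu(z)$, where $z=y+w$. Write $G=\beta hw+G'$, with $\beta$ bounded and $G'$ independent of $(y,w)$. By (17),
$$
B(y)G=\beta h(\mu(z)-\mu(y))+B(z)G'+\mathcal O(\sqrt d\,h^2).
$$
The vector $y$ contains an independent Gaussian summand $\xi$ of variance at least $\ell$. Regressing $w$ on $\xi+w$ gives $w=w'+\mathcal O(\sqrt d\,h)$, with $w'$ Gaussian and independent of $z$. Thus $\mu(y)=\mu(z)-B(z)w'+\mathcal O(\sqrt d\,h)$, and
$$
X=z+c_ih\mu(z)+B(z)G''+\mathcal O(\sqrt d\,h^2),
$$
where $G''$ is Gaussian, independent of $z$, and of variance $\mathcal O(h^3)$.

Finally, write $z=z'+\zeta$ in law, with an independent $\zeta\sim\mathcal N(0,hI)$. By (17), the last expression equals
$$
z'+c_ih\mu(z')+(I+c_ihB(z'))\zeta+B(z')G''+\mathcal O(\sqrt d\,h^2).
$$
Given $z'$, its Gaussian part has diagonal covariance in an eigenbasis of $B(z')$. Deleting $G''$ changes each standard deviation by $\mathcal O(h^{5/2})$. This proves the claim.

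If $b_i^2=3c_i$, the two vectors $z$ belonging to $H_i$ and $Y_{c_ih}$ have the same law. Otherwise their Gaussian summands have variances at least $\ell$ that differ by $\mathcal O(h)$, so their laws are within $\mathcal O(\sqrt d\,h)$. ∎

### C.3 Main Proof

Divide the grid into windows of $m=\lceil\ell/h\rceil$ steps, allowing only the first window to be shorter. Each window has length at most $2\ell$. All windows except the last have noise levels at least $\ell$.

**Step 1: one window with the exact score.** Start the window from its exact marginal, and count steps from its beginning. Each step is $(1+CLh)$-Lipschitz. By Lemma C.3(a), the iterates and stages stay within $\mathcal O(\sqrt{dh})$ of the exact solution in $L^2$. In particular, $\mathbb EN\lesssim\sqrt d$ along the iterates.

Now suppose that the window is not the last one. For a $1$-Lipschitz $\phi$ and an index $k$ in the window, set $u_j(y)=\mathbb E[\phi(Y_{kh})\mid Y_{jh}=y]$. Then
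$$
\mathbb E\phi(y_k)-\mathbb E\phi(Y_{kh})=\sum_{j<k}\mathbb E\big[u_{j+1}(y_{j+1})-u_j(y_j)\big].
$$
By Lemmas C.1–C.3, the term with $k-j-1=l\ge1$ is $\mathcal O(\sqrt d\,h^{r+1}/(lh))$. The last term is $\mathcal O(\sqrt d\,h^r)$, since $\|\cdot\|_2\le\|\cdot\|_*/h$. Hence
$$
\mathcal W_1(\mathcal L(y_k),\mathcal L(Y_{kh}))\lesssim E:=\sqrt d\,h^r\log\tfrac1h.\tag{18}
$$

**Step 2: one window with the network.** Let $\hat y$ be the run with $s_\theta$, using the same start and noise. Let $e_{k,i}$ be the value of $|s-s_\theta|$ at stage $i$ of step $k$ of the exact-score run. Subtracting the two recursions gives, at the end of the window,
$$
|\hat y-y|\lesssim h\sum_k\sum_i(\alpha_i+h)\,e_{k,i}.
$$
The function $|s-s_\theta|$ is $2L$-Lipschitz. So $\mathbb Ee_{k,i}$ is at most $\varepsilon$ plus $2L$ times the $\mathcal W_1$ distance between the stage and the true marginal at its time.

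Each stage is a Lipschitz function of $y_k$. By (18) and Lemma C.4, this distance is $\mathcal O(E)$ if $\alpha_i>0$, and $\mathcal O(E+\sqrt d\,h)$ in any case. The $\mathcal W_1$ error of the window is therefore $\mathcal O(\varepsilon+E)$. For the last window, the first estimate of Step 1 gives $\mathcal O(\varepsilon+\sqrt{dh})$ instead.

**Step 3: conversion to total variation.** By (2), a step with the network has the form
$$\hat y_{k+1}=\hat y_k+\Psi_k(\hat y_k,\xi_k)+\sqrt{h/2}\,\xi_k',$$
where $\Psi_k(\cdot,\xi_k)$ is $CLh$-Lipschitz. Run a full window from $x$, and set $\tilde y_k=\hat y_k+(1-k/m)(x'-x)$. This sequence starts at $x'$ and ends at $\hat y_m$.

It follows the same recursion, with $\xi_k'$ shifted by a function of $(\tilde y_k,\xi_k)$ of norm $\mathcal O(\sqrt h\,|x-x'|)$. The relative entropy between its law and that of the run from $x'$ is thus $\mathcal O(|x-x'|^2)$. By Pinsker's inequality, a full window maps two laws at $\mathcal W_1$ distance $w$ to laws at total variation distance $\mathcal O(w)$.

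**Step 4: summation.** Consider the outputs obtained by starting the sampler from the exact marginal at the beginning of each window. By Steps 2 and 3 and data processing, consecutive outputs differ by $\mathcal O(\varepsilon+E)$ in total variation. There are $\mathcal O(T)$ windows. The last of these outputs is within $\mathcal O(\varepsilon+\sqrt h)$ of $p_0$ in $\overline{\mathcal W}$.

Finally, convexity of relative entropy and Pinsker's inequality show that the Gaussian initialization is within $2\sqrt d\,e^{-T}$ of $p_T$ in total variation. Since $\overline{\mathcal W}$ is bounded by total variation, the triangle inequality completes the proof. ∎
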